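\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Removing Branches from ReLU Networks:\\ A Conditional Superpolynomial Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network computes with affine maps and maxima, but it cannot branch. We show, under a standard cryptographic assumption, that branches cannot be removed at polynomial cost even when the function being computed is continuous. First, we construct functions that vanish on a line and yet force every ReLU network to change its activation pattern at prescribed points of that line. Second, we show that a small network can generate such points with superpolynomially many pseudorandom digits. Finally, we obtain continuous piecewise linear functions on $\R^3$ that have polynomial-size networks of ReLU and threshold neurons with weights in $[-2,2]$. If factoring Blum integers is hard, they have no polynomial-size ReLU networks, at any depth and with any real weights of magnitude $2^{\mathrm{poly}(n)}$. When the given weights have $B$ bits, for any large enough polynomial $B$, the construction needs $\Theta(B)$ ReLU neurons.
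\end{abstract}

\noindent\textbf{Keywords:} ReLU Networks, Exact Representation, Branching, Size Lower Bounds, Pseudorandom Functions

\section{Introduction}

ReLU networks represent exactly the continuous piecewise linear (CPWL) functions \citep{arora}. Much less is known about which of these functions have small networks. Most algorithms that evaluate a CPWL function compare real numbers and branch on the outcome. Their intermediate values jump even though their output does not, so a ReLU network cannot follow them step by step. \citet{sering} single out this obstacle and ask for a family of CPWL functions that can be evaluated in strongly polynomial time but has no networks of polynomial size. \citet{loho} pose the question for exact real-valued computation in polynomial time.

We give a conditional answer for programs that may contain constants, as the networks themselves do. It is enough to add threshold neurons to a ReLU network. Assuming that there are pseudorandom functions of logarithmic depth, which follows from the hardness of factoring, such a network can compute a continuous function of three variables with superpolynomially fewer neurons than any ReLU network. The ReLU network may have any depth, skip connections, and real weights of unlimited precision. We only require that their magnitude is at most $2^{\mathrm{poly}(n)}$, and a stronger form of the assumption removes this requirement.

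\textbf{Related Work.} Exponential lower bounds are known for networks of bounded depth \citep{telgarsky} and for monotone or input-convex networks \citep{loho,stargalla}. Counting linear regions cannot give a superpolynomial separation at unbounded depth, because networks that branch obey the same counts. Constructions of small networks point in the opposite direction to our result. \citet{sering} eliminate the branches from spanning tree and maximum flow computations, and \citet{huybrechs} compiles certain continuous conditionals into ReLU networks. The closely related virtual extended formulations have also proved to be powerful \citep{black,vef}. We know of no earlier superpolynomial lower bound, conditional or not, on the number of neurons needed to remove branches when depth and signs are unrestricted.

Our proof uses the description of activation regions by local linear models and half-spaces \citep{sudjianto,villani}. Turning a counting argument into a cryptographic attack is the idea of \citet{natural}. Two further tools come from cryptography: packing many computations into one integer by Chinese remaindering \citep{cheon}, and hiding a small integer by adding a much larger random one \citep[see][]{asharov}.

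\textbf{Roadmap.} Section~\ref{sec_hide} fixes notation and shows how a function can force changes of activation pattern. Section~\ref{sec_prg} makes the locations of these changes pseudorandom. Section~\ref{sec_cost} derives the lower bound and a matching upper bound. All proofs are in the Appendices.

\section{Forcing Activation Patterns}\label{sec_hide}

This section builds functions that are zero on a line, but whose ReLU networks cannot stay idle along it. None of its results depends on an assumption.

\subsection{Preliminaries}

Write $\sigma(z)=\max\{0,z\}$, applied element-wise to vectors. Logarithms are to base two.

\textbf{A branching network} $\N:\R^d\to\R$ with $s$ neurons is a sequence of preactivations
\[
z_j(x)=b_j+\langle a_j,x\rangle+\sum_{i<j}w_{ji}\,h_i(x),\qquad j=1,\dots,s+1,
\]
with output $\N(x)=z_{s+1}(x)$. Each neuron $h_j$, $j\le s$, is either a ReLU neuron $h_j=\sigma(z_j)$ or a threshold neuron $h_j=\one[z_j>0]$. The \textbf{weights} are the numbers $b_j$ and $w_{ji}$ and the entries of the $a_j$. Such a network is a program of $O((s+d)^2)$ additions, multiplications by constants and comparisons.

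\textbf{A ReLU network} is a branching network without threshold neurons. It has depth $L$ if its neurons can be split into $L$ layers, each depending only on the input and on earlier layers. Its \textbf{activation pattern} at $x$ is
\[
\pi(x)=\big(\one[z_j(x)>0]\big)_{j\le s}\in\{0,1\}^s .
\]

\begin{lemma}[\textbf{Activation Regions}; \citealp{sudjianto,villani}]\label{lem:regions}
In a ReLU network, the inputs with a given activation pattern form a convex set, and every $z_j$ is affine on that set.
\end{lemma}

In particular, the patterns cut any line into at most $2^s$ intervals. To test whether the pattern is constant on a segment, it suffices to compare its two endpoints.

\subsection{Locked Functions}

We store one real number $\theta(S)$ for each password $S\in\{0,1\}^m$. The direction of a vector $y\in\R^2$ supplies the password, which is read off by the folding map of \citet{telgarsky}.

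\begin{definition}[\textbf{Locked Function}]
For $y\in\R^2$ let $u_1=y_1$ and $u_{i+1}=2|u_i|-y_2$. The password and the margin of $y$ are
\[
S(y)=\big(\one[u_i>0]\big)_{i\le m},\qquad \mu(y)=\min_{i\le m}|u_i| .
\]
The locked function of a table $\theta:\{0,1\}^m\to[0,3/2]$ is
\[
f_\theta(t,y)=\sigma\Big(\mu(y)-\big|t-\theta(S(y))\big|\Big),\qquad (t,y)\in\R\times\R^2 .
\]
\end{definition}

The password jumps only where the margin vanishes, so the jumps do not show in $f_\theta$.

\begin{lemma}[\textbf{Properties of Locked Functions}]\label{lem:locked}
\leavevmode
\begin{itemize}
\item[(a)] The function $f_\theta$ is CPWL, and $f_\theta(t,0)=0$ for all $t$.
\item[(b)] For every $S$ there is $y^S\in[-1,1]^2$ with $S(\varepsilon y^S)=S$ and $\mu(\varepsilon y^S)\ge 2^{-m}\varepsilon$ for all $\varepsilon>0$.
\item[(c)] If a ReLU network with $r$ neurons and weights in $[-1,1]$ computes $\theta$ on $\{0,1\}^m$, then a branching network with $r+O(m)$ neurons computes $f_\theta$ on $\R^3$. Its additional weights are integers in $[-2,2]$.
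\end{itemize}
\end{lemma}

Each password opens a ridge along $t=\theta(S)$, and this ridge reaches all the way to the line $y=0$. The next lemma says that a ReLU network cannot attach such a ridge to a segment on which its pattern is constant.

\begin{lemma}[\textbf{Mixed Differences}]\label{lem:mixed}
Let $\N$ be a ReLU network on $\R\times\R^{d}$ with $s$ neurons and weights of magnitude at most $W$, and put $\Lambda=(1+W)^{s+1}$. Suppose that $\pi(t,0)$ is constant for $|t-t_0|\le\rho$, where $\rho>0$. Then for all $y\in\R^d$ and $0\le\tau\le\rho$,
\[
\big|\N(t_0+\tau,y)-\N(t_0+\tau,0)-\N(t_0,y)+\N(t_0,0)\big|\le \frac{2\Lambda^2}{\rho}\,\tau\,\|y\|_1 .
\]
\end{lemma}

When $\tau$ and $y$ are both of order $\varepsilon$, this bound is of order $\varepsilon^2$. At the foot of a ridge, the same expression for $f_\theta$ is of order $\varepsilon$. Comparing the two gives the main result of this section.

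\begin{theorem}[\textbf{Forced Changes of Pattern}]\label{thm:forced}
Let $\N:\R^3\to\R$ be a ReLU network with $s$ neurons and weights of magnitude at most $W$. Let $\Lambda=(1+W)^{s+1}$ and $0<\rho\le1/2$. If
\[
\max_{[-2,2]^3}|\N-f_\theta|<2^{-m-6}\rho\,\Lambda^{-2},
\]
then for every $S\in\{0,1\}^m$ the pattern $\pi(t,0)$ is not constant on $|t-\theta(S)|\le\rho$.
\end{theorem}

A branching network only has to produce $\theta(S)$ once it has been given $S$. A ReLU network must react to $\theta(S)$ without being given $S$. For shallow networks this is costly even with the simplest table.

\begin{corollary}[\textbf{Bounded Depth}]\label{cor:depth}
The CPWL function
\[
g(t,y)=\sigma\Big(\min_{i\le m}|y_i|-\Big|t-\sum_{i\le m}2^{-i}\one[y_i>0]\Big|\Big),\qquad (t,y)\in\R\times\R^m,
\]
has a branching network with $O(m)$ neurons in $O(\log m)$ layers. Every ReLU network of depth $L$ that computes it has at least $2^{m/L}-1$ neurons.
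\end{corollary}

\section{Pseudorandom Numbers from Small Networks}\label{sec_prg}

A deep ReLU network can change pattern at every multiple of $2^{-s}$ in $[0,2]$ using $O(s)$ neurons. To defeat it, the entries of our table must look random to far more digits than the network generating them has neurons. They cannot be produced one digit at a time, and so we obtain them from arithmetic on long weights.

\subsection{The Assumption}

Let $\ell=\ell(n)\ge n$ be polynomially bounded. We consider functions $F_n(k,x)\in\{0,1\}$ of a key $k\in\{0,1\}^\ell$ and an integer $0\le x<2^n$, together with a distribution $K_n$ on keys. We require that $F_n$ is given by a \textbf{Boolean branching program}:
\begin{equation}\label{eq:bp}
F_n(k,x)=e\,A_1(\xi_1)A_2(\xi_2)\cdots A_\ell(\xi_\ell)\,v .
\end{equation}
Here $e$ is a standard basis row vector and $v\in\{0,1\}^\ell$. Each $\xi_r$ is the bit of $k$ or of $x$ at a fixed position. The $A_r(0)$ and $A_r(1)$ are $\ell\times\ell$ zero-one matrices with a single one in each row.

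\begin{definition}[\textbf{Security}]
The family $F$ is $H$-secure, where $H=H(n)\le2^n$, if the following holds for all $n$ and all $J\le H$. No Boolean circuit with at most $H$ gates distinguishes the string $(F_n(k,0),\dots,F_n(k,J-1))$, for $k\sim K_n$, from $J$ uniform bits with advantage more than $1/H$.
\end{definition}

\begin{assumption}\label{ass}
Some family of the form \eqref{eq:bp} is $H$-secure with $H=n^{\omega(1)}$.
\end{assumption}

This follows from standard conjectures. \citet{naor} prove that if factoring Blum integers, or the decisional Diffie--Hellman problem, is hard on average for polynomial-size circuits, then there are pseudorandom functions with polynomial-size, constant-depth threshold circuits. Such circuits can be converted into formulas of logarithmic depth, and hence into branching programs of width five and polynomial length \citep{barrington}. Pad these programs so that they read the bits of $x$ in cyclic order, and let the key list their transition tables. A single program of constant width can then read each input bit followed by the corresponding table, which gives the form \eqref{eq:bp} after padding. Pseudorandomness says that the largest admissible $H(n)$ eventually exceeds every polynomial.

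From now on we fix such a family and take $n$ sufficiently large.

\subsection{Packing and Masking}

A single run of the program over the integers performs a different evaluation modulo each prime. Let $p_1<p_2<\cdots$ be the primes, and call $p_1\cdots p_J$ a \textbf{primorial}.

\begin{lemma}[\textbf{Packing}]\label{lem:pack}
Let $M=p_1\cdots p_J$ with $J\ge1$ and $2nJ\le2^n$, and put $C_M=2^{2n}(2M)^\ell$. There is a function $V_M:\{0,1\}^\ell\to\{0,1,\dots,C_M\}$ such that
\begin{equation}\label{eq:crt}
V_M(k)\equiv\sum_{b=0}^{2n-1}2^b\,F_n\big(k,\,2n(j-1)+b\big)\pmod{p_j},\qquad j=1,\dots,J .
\end{equation}
Moreover, $V_M(k)/C_M$ is computed from $k$ by a ReLU network with $O(\ell^3)$ neurons, whose weights are rationals in $[-1,1]$ with $O(n+\log M)$ bits.
\end{lemma}

The size of this network does not depend on $M$, and the remainder of $V_M(k)$ modulo $M$ is pseudorandom. The quotient, however, may reveal the key, and we have no small network that removes it. We hide it instead, by adding $M$ times a larger number that is already known to be pseudorandom. The sum is a longer pseudorandom number, which can hide the quotient for a larger modulus.

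\begin{definition}[\textbf{Masked Table}]\label{def:table}
Let $B$ be an integer with $12\ell<B\le2^{n/2}$, and put $P_0=2^{12\ell}$. For $i\ge1$, let $M_i$ be the largest primorial with $M_i^{4\ell}\le P_{i-1}$, and put $P_i=M_iP_{i-1}$. Write $L_i=\log P_i$, and let $R$ be the first index with $L_R\ge B$.

A password $S=(T_0,k_1,\dots,k_R)$ consists of an integer $0\le T_0<P_0$ and $R$ keys, so it has $m=(12+R)\ell$ bits. Define
\begin{equation}\label{eq:chain}
T_i=M_iT_{i-1}+V_{M_i}(k_i)\quad(1\le i\le R),\qquad \theta_B(S)=T_R/P_R .
\end{equation}
In a random password, $T_0$ is uniform and $k_i\sim K_n$, all independently.
\end{definition}

The lengths $L_i$ grow geometrically, so polynomially many steps produce exponentially many digits.

\begin{theorem}[\textbf{Pseudorandomness of the Table}]\label{thm:table}
The masked table has the following properties.
\begin{itemize}
\item[(a)] We have $R\le8\ell^2$, and $L_i\le\frac54L_{i-1}$ for $1\le i\le R$. The table is computed by a ReLU network with $O(\ell^5)$ neurons, whose weights are rationals in $[-1,1]$ with $O(B)$ bits.
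\item[(b)] For all $S$ and $0\le i\le R$, we have $0\le\theta_B(S)-T_i/P_i\le P_i^{-1/2}$. In particular $\theta_B(S)\in[0,3/2]$.
\item[(c)] Let $S$ be random and let $U_i$ be uniform on $\{0,\dots,P_i-1\}$. Suppose that a circuit $D$ satisfies
\[
\Pr[D(T_i)=1]-\Pr[D(U_i)=1]\ge\tfrac12 .
\]
Then a circuit made of $D$ and $L_i^{O(1)}$ further gates distinguishes the first $J$ values of $F_n(k,\cdot)$, for some $J\le L_i$, from uniform bits with advantage at least $1/(32\ell^2)$.
\end{itemize}
\end{theorem}

Part (b) lets an attacker ignore the steps beyond the precision it needs. This is why polynomial security will suffice even when $B$ is exponential.

\section{The Cost of Removing Branches}\label{sec_cost}

We now lock the masked table. Write $f_{n,B}$ for the locked function of $\theta_B$. By Theorem~\ref{thm:forced}, a ReLU network for $f_{n,B}$ changes pattern near every entry of the table. By Lemma~\ref{lem:regions}, it rarely does so near a uniformly random number. The network therefore tells the two apart.

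\subsection{The Lower Bound}

\begin{theorem}[\textbf{Cost of Removing Branches}]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds under Assumption~\ref{ass}, with $G=\lfloor H^c\rfloor$, for all sufficiently large $n$ and all $12\ell<B\le2^{n/2}$.
\begin{itemize}
\item[(a)] The CPWL function $f_{n,B}:\R^3\to\R$ is computed by a branching network with $O(\ell^5)$ neurons, whose weights are rationals in $[-2,2]$ with $O(B)$ bits.
\item[(b)] Every ReLU network that computes $f_{n,B}$ with real weights of magnitude at most $2^G$ has more than
\[
\min\{G,\;B/2-5\}
\]
neurons. This holds even if the network only approximates $f_{n,B}$ within $2^{-4G^2}$ on $[-2,2]^3$.
\end{itemize}
\end{theorem}

Taking $B$ as large as possible gives a single family that defeats every polynomial.

\begin{corollary}[\textbf{Superpolynomial Separation}]\label{cor:super}
Under Assumption~\ref{ass}, the functions $f_n=f_{n,\lfloor2^{n/2}\rfloor}$ have polynomial-size branching networks with weights in $[-2,2]$, but no polynomial-size ReLU networks with real weights of magnitude $2^{\mathrm{poly}(n)}$. If $H\ge2^{n^\gamma}$ for a constant $0<\gamma\le1$ and all large $n$, then such ReLU networks need $2^{\Omega(n^\gamma)}$ neurons.
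\end{corollary}

The bound on the weights is used only to simulate the network by a Boolean circuit. It can be dropped if $F$ resists the networks themselves.

\begin{corollary}[\textbf{Unrestricted Weights}]\label{cor:real}
Suppose that Assumption~\ref{ass} holds when the distinguisher may be any branching network with at most $H$ neurons and arbitrary real weights. Then the lower bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:super} hold for all ReLU networks that compute the function exactly, whatever their weights.
\end{corollary}

\subsection{A Matching Upper Bound}

The linear dependence on the bit length cannot be improved for these functions.

\begin{theorem}[\textbf{Upper Bound}]\label{thm:upper}
The function $f_{n,B}$ is computed on $\R^3$ by a ReLU network with $O(B+\ell^5)$ neurons and weights of magnitude $2^{O(B)}$. Hence, under Assumption~\ref{ass}, if $B\ge\ell^5$ is polynomially bounded, the least number of neurons in a ReLU network for $f_{n,B}$ with weights of magnitude at most $2^G$ is $\Theta(B)$.
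\end{theorem}

In this range all constants have polynomial length. Regarded as an algorithm with these constants as its data, the branching network is strongly polynomial: it makes $\ell^{O(1)}$ operations whatever the value of $B$, on numbers of polynomial length. The number of ReLU neurons nevertheless grows in proportion to $B$, beyond any fixed polynomial in the number of operations.

The result has three limits besides being conditional. It relies on long constants, so it does not settle the question for uniform algorithms without constants. The functions $f_{n,B}$ are not convex, so it gives no lower bound for linear optimisation over a polytope. Finally, it concerns exact or extremely accurate representation. Replacing each threshold $\one[u_i>0]$ by $\min\{1,\sigma(u_i)/\eta\}$ gives a small ReLU network with error at most $\eta$, because the output changes only where $\mu<\eta$ and always lies in $[0,\mu]$.

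\appendix

\section{Proof of the Properties of Regions and Locked Functions}

\begin{proof}[Proof of Lemma~\ref{lem:regions}]
We recall the argument, since our networks have skip connections. Fix a pattern $\pi$. Define affine functions $z_j^\pi$ by the recursion of the network, with $h_i$ replaced by $\pi_iz_i^\pi$. By induction on $j$, an input $x$ has pattern $\pi$ if and only if $\one[z_j^\pi(x)>0]=\pi_j$ for all $j\le s$, and in that case $z_j(x)=z_j^\pi(x)$ for all $j$. Each of these conditions defines a convex set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:locked}]
(a) The number $\min_i(2S_i-1)u_i(y)$ equals $\mu(y)$ if $S=S(y)$, and is at most zero otherwise. Hence
\begin{equation}\label{eq:sum}
f_\theta(t,y)=\sum_{S\in\{0,1\}^m}\sigma\Big(\min_{i\le m}\,(2S_i-1)u_i(y)-|t-\theta(S)|\Big),
\end{equation}
which is a finite sum of CPWL functions. Also $\mu(0)=0$, so $f_\theta(t,0)=0$.

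(b) Set $u_m=(2S_m-1)/2$, and going backwards set $u_i=(2S_i-1)(u_{i+1}+1)/2$. Backward induction gives
\[
2^{-(m-i+1)}\le|u_i|\le1-2^{-(m-i+1)} .
\]
Thus $u_i$ has sign $2S_i-1$, and $u_{i+1}=2|u_i|-1$. The vector $y^S=(u_1,1)$ therefore has password $S$ and margin at least $2^{-m}$. The claim follows because every $u_i$ is positively homogeneous in $y$.

(c) For each $i$ use the three neurons $\sigma(u_i)$, $\sigma(-u_i)$ and $\one[u_i>0]$. The sum of the first two is $|u_i|$, which gives $u_{i+1}$. Compute $\mu=\mu_m$ from $\mu_1=\sigma(|u_1|)$ and
\[
\mu_i=\sigma\big(\mu_{i-1}-\sigma(\mu_{i-1}-|u_i|)\big).
\]
Feed the threshold neurons into the network for $\theta$. Two more neurons give $|t-\theta(S(y))|$, and one more gives $f_\theta$.
\end{proof}

\section{Proof of the Bound on Mixed Differences}

We use the following fact, which is immediate by induction on $j$. If nonnegative numbers satisfy $e_j\le\alpha+W\sum_{i<j}e_i$ for all $j\le s+1$, then
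\begin{equation}\label{eq:growth}
e_j\le\alpha+W\sum_{i<j}e_i\le\alpha(1+W)^{j-1}\qquad(j\le s+1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
Fix $y$ and write
\[
\beta_j(t)=z_j(t,0),\qquad v_j(t)=z_j(t,y)-z_j(t,0),\qquad \psi(\beta,v)=\sigma(\beta+v)-\sigma(\beta).
\]
The function $\psi$ is positively homogeneous, is $1$-Lipschitz in $v$, and satisfies $|\psi(\beta,v)|\le|v|$. The recursion of the network gives
\begin{equation}\label{eq:v}
v_j(t)=\langle a_j,(0,y)\rangle+\sum_{i<j}w_{ji}\,\psi\big(\beta_i(t),v_i(t)\big).
\end{equation}
By \eqref{eq:growth} with $\alpha=W\|y\|_1$,
\begin{equation}\label{eq:vsum}
W\sum_{i\le s}|v_i(t_0)|\le\Lambda\|y\|_1 .
\end{equation}

For $i\le s$, Lemma~\ref{lem:regions} shows that $\beta_i$ is affine on $[t_0-\rho,t_0+\rho]$. It is positive throughout this interval or nonpositive throughout, so its slope has magnitude at most $|\beta_i(t_0)|/\rho$. Consequently
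\[
\beta_i(t_0+\tau)=\kappa_i\beta_i(t_0),\qquad \kappa_i\ge0,\qquad |\kappa_i-1|\le\tau/\rho,
\]
where we take $\kappa_i=1$ if $\beta_i(t_0)=0$. For any $\kappa\ge0$, homogeneity gives
\begin{align*}
|\psi(\kappa\beta,v')-\psi(\beta,v)|
&\le|\psi(\kappa\beta,v')-\psi(\kappa\beta,\kappa v)|+|\kappa-1|\,|\psi(\beta,v)|\\
&\le|v'-v|+2|\kappa-1|\,|v| .
\end{align*}
Put $d_j=|v_j(t_0+\tau)-v_j(t_0)|$. Subtracting \eqref{eq:v} at the two points and using \eqref{eq:vsum}, we obtain
\[
d_j\le W\sum_{i<j}\Big(d_i+\frac{2\tau}{\rho}|v_i(t_0)|\Big)
\le\frac{2\Lambda\tau\|y\|_1}{\rho}+W\sum_{i<j}d_i .
\]
By \eqref{eq:growth}, $d_{s+1}\le2\Lambda^2\tau\|y\|_1/\rho$, which is the claim.
\end{proof}

\section{Proof of Forced Changes of Pattern}

\begin{proof}[Proof of Theorem~\ref{thm:forced}]
Let $\eta=\max_{[-2,2]^3}|\N-f_\theta|$, and suppose that the pattern is constant on the segment around $t_0=\theta(S)$. Choose
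\[
\varepsilon=\frac{\rho}{8\Lambda^2},\qquad y=\varepsilon y^S,\qquad \tau=2^{-m}\varepsilon .
\]
Then $\tau\le\rho$ and $\|y\|_1\le2\varepsilon$, and Lemma~\ref{lem:locked}(b) gives $\tau\le\mu(y)$. Hence
\[
f_\theta(t_0+\tau,y)-f_\theta(t_0+\tau,0)-f_\theta(t_0,y)+f_\theta(t_0,0)=(\mu(y)-\tau)-\mu(y)=-\tau .
\]
By Lemma~\ref{lem:mixed}, the same expression for $\N$ has magnitude at most $4\Lambda^2\tau\varepsilon/\rho=\tau/2$. All four points lie in $[-2,2]^3$, so $\tau\le\tau/2+4\eta$. Thus $\eta\ge\tau/8=2^{-m-6}\rho\Lambda^{-2}$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Continuity follows from \eqref{eq:sum} with $u_i=y_i$. The branching network follows the defining formula, with a balanced binary tree for the minimum.

Let a ReLU network with $s$ neurons and depth $L$ compute $g$. Fix $S$, and put $t_0=\sum_i2^{-i}S_i$ and $\rho=2^{-m-2}$. For $y_i=\varepsilon(2S_i-1)$ and $\tau=\varepsilon$, the mixed difference of $g$ is $-\varepsilon$. If $\pi(t,0)$ were constant for $|t-t_0|\le\rho$, Lemma~\ref{lem:mixed} would give $\varepsilon\le2\Lambda^2m\varepsilon^2/\rho$ for all small $\varepsilon>0$, which is false. The $2^m$ segments are disjoint, so the patterns cut the line $y=0$ into more than $2^m$ intervals.

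On an interval where the earlier layers have a constant pattern, each neuron of the next layer has an affine preactivation and changes state at most once. Each layer therefore multiplies the number of intervals by at most $s+1$. Hence $(s+1)^L\ge2^m$.
\end{proof}

\section{Proof of Packing}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Fix $0\le b<2n$ and put $x_j=2n(j-1)+b$ for $j\le J$. We define integer matrices $\widetilde A_1,\dots,\widetilde A_\ell$. If step $r$ of \eqref{eq:bp} reads a bit of the key, let $\widetilde A_r=A_r(\xi_r)$. If it reads a bit of the input, the Chinese remainder theorem gives integers $0\le c_{r,0},c_{r,1}<M$ such that, for each $j$,
\[
c_{r,a}\equiv\one[\text{that bit of }x_j\text{ equals }a]\pmod{p_j}.
\]
In this case let $\widetilde A_r=c_{r,0}A_r(0)+c_{r,1}A_r(1)$, which does not depend on the key.

Put $V^{(b)}(k)=e\widetilde A_1\cdots\widetilde A_\ell v$. Reducing modulo $p_j$ gives $V^{(b)}(k)\equiv F_n(k,x_j)$. The matrices are nonnegative with row sums at most $2M$, so $0\le V^{(b)}\le(2M)^\ell$. Therefore $V_M=\sum_{b}2^bV^{(b)}$ satisfies \eqref{eq:crt} and $0\le V_M\le C_M$.

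To build the network, let $q_0=e$ and $q_r=q_{r-1}\widetilde A_r/(2M)$. Each $q_r$ is nonnegative, with entries summing to at most one. A step that reads the input is computed as $q_r=\sigma(q_{r-1})\widetilde A_r/(2M)$. A step that reads the key bit $\xi$ is computed as
\[
q_r=\frac{1}{2M}\Big(\sigma(q_{r-1}-\xi)\,A_r(0)+\sigma(q_{r-1}-1+\xi)\,A_r(1)\Big),
\]
where scalars are added to every entry. Each step uses at most $2\ell$ neurons. One further neuron holds $q_\ell v=V^{(b)}/(2M)^\ell$, and the output is the sum of these neurons over $b$ with weights $2^{b-2n}$. There are $O(n\ell^2)=O(\ell^3)$ neurons in all. Every weight lies in $[-1,1]$ and has denominator dividing $2M$ or $2^{2n}$.
\end{proof}

\section{Proof of Pseudorandomness of the Table}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
We first record the sizes of the parameters. Since $P_0^{1/(4\ell)}=8$, every $M_i$ is at least $6$. Any prime factor of $M_i-1$ is a prime below $M_i$ that does not divide $M_i$. The next primorial is therefore less than $M_i^2$, and maximality gives $M_i^{8\ell}>P_{i-1}$. Hence
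\begin{equation}\label{eq:len}
\Big(1+\frac1{8\ell}\Big)L_{i-1}\le L_i\le\Big(1+\frac1{4\ell}\Big)L_{i-1}.
\end{equation}
For $1\le i\le R$, let $J_i$ be the number of prime factors of $M_i$. Then $J_i\le\log M_i\le L_{i-1}/(4\ell)$, and so
\begin{equation}\label{eq:J}
2nJ_i\le L_{i-1}<B\le2^{n/2}.
\end{equation}
In particular Lemma~\ref{lem:pack} applies. The standard estimate $p_j\le2j^2$ shows that all prime factors of $M_i$ are at most $2^n$. Finally, $2^{3\ell}=P_0^{1/4}$ and $M_i^\ell\le P_{i-1}^{1/4}$, so
\begin{equation}\label{eq:V}
0\le V_{M_i}\le C_{M_i}\le2^{3\ell}M_i^\ell\le P_{i-1}^{1/2}.
\end{equation}

(a) By \eqref{eq:len}, we have $L_i\le\frac54L_{i-1}$, and the length doubles within $8\ell$ steps. Thus $R\le8\ell n\le8\ell^2$ and $L_R\le\frac54B$. Dividing \eqref{eq:chain} by $P_i$ and summing gives
\begin{equation}\label{eq:series}
\theta_B(S)=\frac{T_i}{P_i}+\sum_{j=i+1}^R\frac{C_{M_j}}{P_j}\cdot\frac{V_{M_j}(k_j)}{C_{M_j}}\qquad(0\le i\le R).
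\end{equation}
For $i=0$, this writes $\theta_B$ as a linear combination of the bits of $T_0$ and of $R$ networks from Lemma~\ref{lem:pack}. By \eqref{eq:V}, its coefficients lie in $[0,1]$ and have $O(B)$ bits. The number of neurons is $O(R\ell^3)=O(\ell^5)$.

(b) By \eqref{eq:V} and $M_j\ge6$, the sum in \eqref{eq:series} lies between zero and
\[
\frac16\sum_{j>i}P_{j-1}^{-1/2}\le\frac{P_i^{-1/2}}{6}\sum_{r\ge0}6^{-r/2}\le P_i^{-1/2}.
\]
The case $i=0$ gives $0\le\theta_B\le1+2^{-6\ell}\le3/2$.

(c) We use a hybrid argument. The hypothesis forces $i\ge1$, since $T_0$ is uniform. For $0\le j\le i$, let $\Phi_j(X)$ be the result of applying steps $j+1,\dots,i$ of \eqref{eq:chain} with $X$ in place of $T_j$. Thus $\Phi_j(X)$ is $(P_i/P_j)X$ plus an integer that depends only on $k_{j+1},\dots,k_i$. Let $U_j$ be uniform on $\{0,\dots,P_j-1\}$ and independent of the keys. Then $\Phi_0(U_0)$ has the law of $T_i$, and $\Phi_i(U_i)=U_i$. By the estimate in (b), all inputs to $D$ below lie in $[0,2P_i)$.

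Fix $1\le j\le i$, and write $V_{M_j}(k_j)=M_jQ+Y$ with $0\le Y<M_j$. For a string $\omega$ of $2nJ_j$ bits, let $\Gamma(\omega)$ be the integer in $[0,M_j)$ with
\[
\Gamma(\omega)\equiv\sum_{b=0}^{2n-1}2^b\omega_{2n(r-1)+b}\pmod{p_r},\qquad r=1,\dots,J_j .
\]
By \eqref{eq:crt}, $Y$ is $\Gamma$ applied to the first $2nJ_j$ values of $F_n(k_j,\cdot)$. Let $Y^*$ be $\Gamma$ applied to an independent uniform string, and consider
\[
X_1=M_j(U_{j-1}+Q)+Y,\qquad X_2=M_jU_{j-1}+Y,\qquad X_3=M_jU_{j-1}+Y^* .
\]
By definition $\Phi_{j-1}(U_{j-1})=\Phi_j(X_1)$. We compare $X_1$ with $X_2$, and $X_3$ with $U_j$.
\begin{itemize}
\item Conditioned on $k_j$, the numbers $Q$ and $Y$ are fixed and $U_{j-1}$ is uniform. The total variation distance between $U_{j-1}+Q$ and $U_{j-1}$ is $Q/P_{j-1}$. By \eqref{eq:V}, the variables $X_1$ and $X_2$ are therefore at distance at most $P_{j-1}^{-1/2}\le2^{-n/2}$.
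\item The residues of $Y^*$ modulo the primes $p_r$ are independent, and each is within distance $p_r2^{-2n}\le2^{-n}$ of uniform. By \eqref{eq:J}, $Y^*$ is within distance $2^{-n/2}$ of the uniform law on $\{0,\dots,M_j-1\}$. Hence $X_3$ and $U_j$ are at distance at most $2^{-n/2}$.
\end{itemize}
The keys used by $\Phi_j$ are independent of all these variables, so applying $\Phi_j$ does not increase the distances. Summed over $j$, they contribute at most $16\ell^2\,2^{-n/2}\le1/4$ for large $n$. The advantage of $D$ is at least $1/2$, so for some $j$,
\[
\Pr[D(\Phi_j(X_2))=1]-\Pr[D(\Phi_j(X_3))=1]\ge\frac1{4R}\ge\frac1{32\ell^2}.
\]
By averaging, we may fix $U_{j-1}$ and $k_{j+1},\dots,k_i$ while keeping this gap. The required distinguisher is
\[
\omega\longmapsto D\big(\Phi_j(M_jU_{j-1}+\Gamma(\omega))\big).
\]
It reads $2nJ_j\le L_i$ bits. The map $\Gamma$ is a fixed linear combination of these bits modulo $M_j$, and it is followed by a fixed affine map. All the integers involved have $O(L_i)$ bits, so $L_i^{O(1)}$ gates suffice.
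\end{proof}

\section{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Theorem~\ref{thm:table} and Lemma~\ref{lem:locked}, since $m=O(\ell^3)$.

For (b), note that $G$ is superpolynomial for any fixed $c>0$. We may therefore assume $G\ge\max\{m,25\}$, where $m\ge12\ell$. Suppose that a ReLU network $\N$ has $s\le\min\{G,B/2-5\}$ neurons, weights of magnitude at most $W=2^G$, and error at most $2^{-4G^2}$ on $[-2,2]^3$. Put
\[
\Lambda=(1+W)^{s+1}\le2^{(G+1)^2},\qquad \rho=2^{-s-5}.
\]

\emph{Rounding.} Round every weight towards zero to a multiple of $\delta=2^{-7G^2}$. Call the resulting network $\widetilde\N$, with preactivations $\tilde z_j$. On the cube we have $|z_j|\le7W+W\sum_{i<j}|z_i|$, so \eqref{eq:growth} gives $7+\sum_{i\le s}|z_i|\le7\Lambda$. Hence
\[
|\tilde z_j-z_j|\le7\Lambda\delta+W\sum_{i<j}|\tilde z_i-z_i| .
\]
A second use of \eqref{eq:growth} gives $|\widetilde\N-\N|\le7\Lambda^2\delta\le2^{-4G^2}$. The error of $\widetilde\N$ on the cube is thus at most
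\[
2^{1-4G^2}<2^{-2G-11-2(G+1)^2}\le2^{-m-6}\rho\,\Lambda^{-2},
\]
and Theorem~\ref{thm:forced} applies to $\widetilde\N$.

\emph{The test.} Let $i\ge0$ be the first index with $L_i\ge2s+10$. Since $L_R\ge B\ge2s+10$, we have $i\le R$. Moreover,
\[
P_i^{-1/2}\le\rho,\qquad L_i\le\max\big\{12\ell,\ \tfrac54(2s+10)\big\}\le3G .
\]
For an integer $0\le T<2P_i$, let $D(T)=1$ exactly when $\widetilde\N$ has different activation patterns at the two points $(t,y)=(T/P_i\pm2\rho,\,0)$. Both patterns can be computed exactly with $O(G^2)$ operations on rationals of $O(G^3)$ bits, using the common denominator $P_i\rho^{-1}\delta^{-s}$. Hence $D$ has a Boolean circuit with $G^{O(1)}$ gates.

\emph{Table entries pass.} For every password $S$, Theorem~\ref{thm:table}(b) gives
\[
[\theta_B(S)-\rho,\ \theta_B(S)+\rho]\subseteq[T_i/P_i-2\rho,\ T_i/P_i+2\rho].
\]
By Theorem~\ref{thm:forced}, the pattern is not constant on the smaller interval. By the convexity in Lemma~\ref{lem:regions}, it differs at the endpoints of the larger one. Hence $D(T_i)=1$ always.

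\emph{Uniform numbers rarely pass.} The patterns cut the line $y=0$ into at most $2^s$ intervals, with fewer than $2^s$ boundary points. If $D(T)=1$, then $T/P_i$ is within $2\rho$ of one of these points. Therefore
\[
\Pr[D(U_i)=1]\le2^s\big(4\rho+1/P_i\big)\le5/32 .
\]

Theorem~\ref{thm:table}(c) now gives a distinguisher for at most $3G$ values of $F_n(k,\cdot)$. It has advantage at least $1/(32\ell^2)$ and at most $G^C$ gates, for an absolute constant $C\ge2$. Take $c=1/C$. Then $3G\le G^C\le H$, and $1/(32\ell^2)>1/H$ for large $n$. This contradicts $H$-security.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:super} and~\ref{cor:real}]
For Corollary~\ref{cor:super}, take $B=\lfloor2^{n/2}\rfloor$ in Theorem~\ref{thm:main}. Both $G$ and $B$ eventually exceed every polynomial. In particular, weights of magnitude $2^{\mathrm{poly}(n)}$ are eventually at most $2^G$. If $H\ge2^{n^\gamma}$, then $\min\{G,B/2-5\}=2^{\Omega(n^\gamma)}$.

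For Corollary~\ref{cor:real}, an exact network has error zero, so Theorem~\ref{thm:forced} applies whatever its weights. Omit the rounding step and define $D$ from $\N$ itself. Two copies of $\N$, with $2s$ threshold neurons to read their patterns and $O(s)$ more to compare them, form a branching network for $D$. Each Boolean gate added in the proof of Theorem~\ref{thm:table}(c) is simulated by $O(1)$ threshold neurons. The resulting distinguisher has $G^{O(1)}$ neurons, and we conclude as before, enlarging the absolute constant $C$ if necessary.
\end{proof}

\section{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $f=f_{n,B}$, $\theta=\theta_B(S(y))$, $P=P_R$ and $d=\lceil L_R\rceil+1=O(B)$. Then $P\theta$ belongs to $I=\{0,\dots,2^d-1\}$. Absolute values, and minima and maxima of two numbers, each take $O(1)$ ReLU neurons. So all the $u_i$ and $\mu$ are available with $O(m)$ neurons.

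Put $a=1/(12P)$ and $\lambda=\min\{1,\mu/a\}$. Since $|u_i|\ge\mu$, we have
\[
\lambda S_i(y)=\min\{\lambda,\ \sigma(u_i)/a\}.
\]
Feed these numbers into the network of Theorem~\ref{thm:table}(a), with every bias $b$ replaced by $b\lambda$. By positive homogeneity, its output is $\lambda\theta$. We now give one formula for large margins and one for small margins.

\emph{Large margins.} Let $g_1=\sigma(\mu-|t-\lambda\theta|)$. Then $0\le g_1\le\mu$, and $g_1=f$ whenever $\mu\ge a$.

\emph{Small margins.} Set $r_d=Pt$, and for $i=d-1,\dots,0$ set
\[
\beta_i=\min\big\{1,\ \sigma\big(2(r_{i+1}-2^i)+\tfrac32\big)\big\},\qquad r_i=r_{i+1}-2^i\beta_i .
\]
Define
\[
\Delta=|r_0|+\sum_{i<d}2^i\min\{\beta_i,1-\beta_i\},\qquad
g_2=\sigma\Big(\mu-\frac{\Delta}{P}-\Big|\frac1P\sum_{i<d}2^i\min\{\lambda,\beta_i\}-\lambda\theta\Big|\Big).
\]
Again $0\le g_2\le\mu$. Since $Pt=r_0+\sum_i2^i\beta_i$, rounding each $\beta_i$ shows that $\Delta\ge\operatorname{dist}(Pt,I)$. We claim that $g_2=f$ whenever $\mu\le3a=1/(4P)$.

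If $\operatorname{dist}(Pt,I)>1/4$, then both functions vanish. Otherwise $|Pt-N|\le1/4$ for some $N\in I$. Downward induction on $i$ shows that the $\beta_i$ are the binary digits of $N$, so
\[
g_2=\sigma\big(\mu-|t-N/P|-\lambda\,|N/P-\theta|\big).
\]
If $N/P=\theta$, this equals $f$. If not, then $\lambda|N/P-\theta|\ge\lambda/P\ge\mu$ and $|t-\theta|\ge3/(4P)\ge\mu$, so both functions vanish. This proves the claim.

\emph{Combining the formulas.} We show that
\[
f=\max\big\{g_1-3\sigma(2a-\mu),\ \ g_2-3\sigma(\mu-2a)\big\}.
\]
Suppose that $\mu\ge2a$. The first term equals $f$. The second is at most $f$ if $\mu\le3a$, and is at most $6a-2\mu<0$ otherwise. Suppose instead that $\mu\le2a$. The second term equals $f$. The first is at most $f$ if $\mu\ge a$, and is at most $\mu-3a<0$ otherwise. Since $f\ge0$, the identity follows.

The network has $O(d+m+\ell^5)=O(B+\ell^5)$ neurons and weights of magnitude $2^{O(B)}$. When $B$ is polynomially bounded, these weights are at most $2^G$ for large $n$, and Theorem~\ref{thm:main}(b) gives the matching lower bound $B/2-5$.
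\end{proof}

\end{document}
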